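# Surrounding a Stationary Target with the Fewest Order-Certifying Communications in Multi-Robot Teams

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much communication $N$ robots on a convex boundary need in order to spread uniformly around a known, stationary target. We adopt the order condition of Zhou and Tokekar: a robot must stay outside the set of positions that its neighbors could have reached since it last heard from them. For every initial configuration, the minimum number of exchanges is, up to absolute constant factors, $N$ plus a truncated logarithmic energy of the configuration. For independent, uniformly random initial bearings, we find the exact leading term. It is $N^{3/2}$ times a quantity that converges in distribution to an explicit functional of the Brownian bridge. From the same random start, strategies that steer toward the neighbors' midpoint need order $N^3$ communications under every triggering policy. The lower bounds allow centralized planning. The matching strategies are decentralized, and assume a common clock and angular reference, negligible latency, and a constant number of reals per message.

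*Note to Practitioners.* A robot that guards against any speed-limited motion of its neighbors must talk to them more often when they are close. Our results indicate that, in a large team, the choice of motion matters more than the tuning of the trigger. They are asymptotic, and we claim no savings for small teams.

## I. Introduction

Robots that measure their distance to a target obtain the most information when they are evenly spaced around it [2]. Zhou and Tokekar [1] proposed reaching this formation with self-triggered communication. Each robot bounds where its two neighbors could be and moves toward their estimated midpoint. It asks for fresh positions when it can no longer certify progress, or can no longer certify that the cyclic order is intact. In simulations from random initial positions, this used under 30% of the messages of constant communication.

We ask how far the number of messages can be reduced. We keep the requirement that the order be certified, and optimize over all motions and all communication times.

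Our first result answers the question up to constant factors for every initial configuration. Let $D$ be the least angle such that a uniform formation can be reached with no robot moving more than $D$. Each pair of robots that start at angular distance $d<D$, with another robot between them, costs order $\log(D/d)$ exchanges. Apart from a term of order $N$, there is no other cost. A decentralized strategy with a common clock, a common angular reference, and negligible latency attains this bound. It also reaches the formation exactly, within a constant factor of the minimum time.

Our second result gives the exact leading term for uniformly random bearings. It has order $N^{3/2}$. We attain it with a zigzag motion that makes each gap widest at the moment it is reported. In contrast, the midpoint motion of [1] needs order $N^3$ triggers merely to halve $D$, however the triggers are chosen.

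Section II reviews earlier work and Section III gives the model. Sections IV and V treat arbitrary and random starts. Section VI addresses sampling and forwarding delays, and Section VII concludes.

## II. Related Work

Martínez and Bullo [2] introduced the boundary tracking scenario and a midpoint law with constant communication. Nowzari and Cortés [3] developed self-triggered deployment from worst-case prediction sets. Zhou and Tokekar [1] combined the two and added the order condition, without bounding the total number of messages. Team-triggered control [4] replaces worst-case sets with promises, and our lower bounds for certified order do not apply to it.

Martínez et al. [5] analyzed the complexity of particular laws on a circle. Olshevsky and Tsitsiklis [6] proved a quadratic lower bound on the rounds of smooth memoryless averaging. Leonard and Olshevsky [7] used memory to cover a line in a nearly linear number of rounds, which still amounts to about $N^2$ exchanges. Amir, Nazarov, and Peres [8] gave an initial profile on the cycle for which every sequence of averaging updates needs order $N^3$ steps. Our Theorem 4 is a version of this for stale information and random starts. Its proof uses the spread argument of Paterson et al. [9].

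The closest model is that of Kahan [10] and of Evans and Kirkpatrick [11], who query moving entities to keep their uncertainty regions from overlapping too much. The bounds in [11] involve time integrals of inverse separations, and our Lemma 3 uses the same idea. There the trajectories are given. Here they are chosen to minimize communication.

Lemma 2 is a length–area argument, in the spirit of discrete extremal length [12]. Synchronized back-and-forth motion on a ring was studied by Susca et al. [13] for a different purpose. We are not aware of an earlier characterization by logarithmic energy, or of an earlier sharp message count for this problem.

## III. Problem Formulation

As in [1], we represent each of $N\ge3$ robots by its bearing from the target, and a robot may use any angular speed up to a common maximum. We measure angles in full turns and scale time so that this maximum is $1$. The positions are then 1-Lipschitz functions $x_i(t)$, extended to $i\in\mathbb Z$ by $x_{i+N}=x_i+1$. The initial positions $\theta_i=x_i(0)$ satisfy $0\le\theta_1<\dots<\theta_N<1$.

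*Link* $i$ joins robots $i$ and $i+1$. Its gap is $g_i(t)=x_{i+1}(t)-x_i(t)$, and we write $g_i=g_i(0)$. In an *exchange*, the two ends of a link report their current positions and possibly other data. Every link exchanges at time $0$.

An execution is *certified* if, for each link $i$ and each time $t$,
$$x_i(t)<x_{i+1}(s)-(t-s),\qquad x_{i+1}(t)>x_i(s)+(t-s),\tag{1}$$
where $s\le t$ is the time of the link's latest exchange. This is the order condition of [1], imposed at all times. Extra exchanges only relax it. A trigger in [1] can be implemented by two exchanges, and an exchange by two triggers, so the optimal counts in the two conventions agree within a factor of two.

A configuration is *uniform* if $x_i=i/N+c$ for some $c$. Let $M^*(\theta)$ be the least number of exchanges in a certified execution from $\theta$ to a uniform configuration. This definition permits a planner that knows all of $\theta$.

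In a *decentralized* strategy, the robots are identical and initially know neither $N$ nor each other's positions. They share a clock and an angular reference. An exchange carries $O(1)$ reals and takes no time, so data may be relayed at one instant, with every hop counted.

Put $y_i=\theta_i-i/N$. The distance to the nearest uniform configuration is
$$D=\min_c\max_i|y_i-c|=\tfrac12\Big(\max_i y_i-\min_i y_i\Big)<\tfrac12.$$
Write $a_+=\max\{a,0\}$ and $\log_+a=(\log a)_+$. The *truncated logarithmic energy* is
$$\mathcal E(R)=\sum_{i=1}^N\sum_{k\ge2}\log_+\frac{R}{\theta_{i+k}-\theta_i}=\int_0^R\frac{P(r)}r\,dr,$$
where $P(r)$ counts the pairs $(i,k)$ with $1\le i\le N$, $k\ge2$, and $\theta_{i+k}-\theta_i\le r$. All implied constants below are absolute. The Appendix proves the following estimates.

**Lemma 1.** *For all $R>0$, we have $N+\mathcal E(2R)\le3(N+\mathcal E(R))$ and $N^2R\le4(N+\mathcal E(R))$.*

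## IV. Arbitrary Initial Positions

### A. Lower Bound

A link that communicates rarely must have a large gap on average, unless its ends are separating at nearly full speed.

**Lemma 2.** *In a certified execution, suppose that link $i$ has $m$ exchanges in $(t_0,t_1]$. Let*
$$L=t_1-t_0+\max\{x_i(t_1)-x_{i+1}(t_0),\ x_i(t_0)-x_{i+1}(t_1)\}.$$
*Then $2m\int_{t_0}^{t_1}g_i(t)\,dt\ge L_+^2$.*

*Proof.* Assume $L>0$. By reflection, we may assume that the first term attains the maximum. The functions $u_j(t)=x_j(t)+t$ are nondecreasing and 2-Lipschitz, and $L=u_i(t_1)-u_{i+1}(t_0)$.

Discard repeated exchange times and call the others $s_1<\dots<s_m$. Put $s_0=t_0$ and $z_k=u_{i+1}(s_k)$. By (1) and continuity,
$$u_i(s_k)\le z_{k-1}\quad(1\le k\le m),\qquad u_i(t_1)\le z_m.$$
Thus the intervals $[z_{k-1},z_k]$ cover $J=(z_0,u_i(t_1))$. Their intersections with $J$ have lengths $\lambda_k$ that sum to $L$.

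Fix $z\in J\cap(z_{k-1},z_k)$. We have $u_i(t)<z<u_{i+1}(t)$ whenever
$$s_k-\tfrac12(z_k-z)<t<s_k+\tfrac12(z-z_{k-1}).$$
This time interval has length at least $\lambda_k/2$. It lies in $[t_0,t_1]$, because $z_k-z\le z_k-z_0\le2(s_k-t_0)$ and $z-z_{k-1}\le u_i(t_1)-u_i(s_k)\le2(t_1-s_k)$. Since $g_i(t)=u_{i+1}(t)-u_i(t)$, integrating over $z$ gives
$$\int_{t_0}^{t_1}g_i(t)\,dt\ge\frac12\sum_k\lambda_k^2\ge\frac{L^2}{2m}.\qquad\square$$

**Theorem 1 (Necessary Communication).** *Every certified execution on $[0,T]$ has at least $N+\mathcal E(T/8)/200$ exchanges. In particular, halving the distance to the uniform configurations takes $\Omega(N+\mathcal E(D))$ exchanges.*

*Proof.* Fix $r\le T/8$, and let $M_r$ count the exchanges in $(r,8r]$. Let $m_i$ count those on the two links of robot $i$. Call robot $i$ *crowded* if $\theta_{i+1}-\theta_{i-1}\le r$.

Both gaps of a crowded robot are at most $3r$ at time $r$. Apply Lemma 2 to link $i$ if $x_i(8r)\ge x_i(r)$, and to link $i-1$ otherwise. In either case $L\ge7r-3r$, so
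$$m_i\int_r^{8r}\big(x_{i+1}(t)-x_{i-1}(t)\big)\,dt\ge8r^2.$$

Let $I_z$ be the set of crowded $i\in\mathbb Z$ with $\theta_i\in[z,z+2r)$. Their neighbors start in an interval of length $4r$. Each gap belongs to two robots, so
$$\sum_{i\in I_z}\big(x_{i+1}(t)-x_{i-1}(t)\big)\le2(4r+2t).$$
The right side has integral $182r^2$ over $[r,8r]$. Hence $\sum_{I_z}1/m_i\le23$, and Cauchy–Schwarz gives $\sum_{I_z}m_i\ge|I_z|^2/23$.

Integrate this inequality over one period of $z$. The left side becomes at most $4rM_r$. Each pair $(i,k)$ counted by $P(r)$ gives a different ordered pair $(i+1,i+k-1)$ of crowded robots, possibly equal, within distance $r$. Such a pair belongs to $I_z$ for a set of $z$ of measure at least $r$. Therefore $\int|I_z|^2dz\ge rP(r)$, and $M_r\ge P(r)/92$.

The time windows for $r=8^{-j}T$, $j\ge1$, are disjoint. Also
$$\mathcal E(T/8)\le(\log8)\sum_{j\ge1}P(8^{-j}T).$$
Since $92\log8<200$, adding the $N$ initial exchanges proves the first claim. Halving the distance takes time at least $D/2$, so the second claim follows from Lemma 1. $\square$

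### B. Control Law

We spread the robots evenly within intervals whose lengths double. Very close pairs need separate treatment, because $\mathcal E$ has no term for adjacent robots. Define
$$a_i=\Big(\tfrac14\min\{g_{i-1},g_{i+1}\}-g_i\Big)_+,\qquad \tilde\theta_i=\theta_i-a_i+a_{i-1}.$$
No two consecutive $a_i$ are positive. If $a_i>0$, robots $i$ and $i+1$ move apart at full speed during $[0,a_i]$, which takes them to $\tilde\theta_i$ and $\tilde\theta_{i+1}$.

Since $a_{i\pm1}\le g_i/4$, we have $\theta_{i-1}<\tilde\theta_i<\theta_{i+1}$. The gaps $\tilde g_i=\tilde\theta_{i+1}-\tilde\theta_i$ satisfy
$$\tilde g_i\ge\tfrac12g_i+2a_i\ge\tfrac18\min\{g_{i-1},g_{i+1}\}.\tag{2}$$

For a dyadic number $r=2^{-j}\le1$, *stage $r$* occupies the time interval $[2r,4r]$. Robot $i$ is assigned to the interval $[br,(b+1)r)$, $b\in\mathbb Z$, that contains $\tilde\theta_i$. It is *awake* in this stage if $\min\{\tilde g_{i-1},\tilde g_i\}\le4r$. Only awake robots take part, so all sufficiently early stages are empty.

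If an interval has $n\ge2$ robots, all of them are awake. They learn $n$ and their ranks by a forward and a backward count, using $2(n-1)$ exchanges. Each occupied interval is divided into equal cells, one per robot. During $[3r,4r]$, each awake robot moves at constant velocity to the center of the cell of its rank.

Each robot stays in its assigned interval, so its speed is at most $1$. If $a_i>0$, then (2) shows that $\tilde g_{i-1},\tilde g_i,\tilde g_{i+1}\ge2a_i$. Thus robots $i$ and $i+1$ are awake only when $2r\ge a_i$, after they have finished separating.

### C. Triggering Policy

Under the *standard trigger*, a link that exchanges at time $s$ schedules its next exchange for time $s+g_i(s)/4$.

**Lemma 3.** *Suppose that $g_i(t)>0$ on $[t_0,t_1]$. The standard trigger, started at $t_0$, maintains (1) with at most $1+5\int_{t_0}^{t_1}dt/g_i(t)$ exchanges.*

*Proof.* Condition (1) holds as long as $2(t-s)<g_i(s)$. Also $g_i(t)\le g_i(s)+2(t-s)$. The integral of $1/g_i(t)$ between consecutive exchanges is therefore at least $\frac12\log\frac32>\frac15$. $\square$

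While its ends move apart at full speed, a link satisfies (1) without communicating. We therefore start the standard trigger on link $i$ at time $a_i$.

**Algorithm 1: Separate and Spread**

1. At time $0$, robot $1$ identifies itself as the only robot whose backward neighbor has a larger angle in $[0,1)$. It sends a token three times around the ring, which gives each robot its index, $N$, $D$, and $c_0=(\max y_i+\min y_i)/2$. A constant number of further exchanges per link give each robot its own and its neighbors' values of $a$ and $\tilde\theta$.
2. If $D\le1/(4N)$, move at constant velocity to $i/N+c_0$ in time $D$, using the standard trigger, and stop.
3. Let $R$ be the least dyadic number with $R\ge D+1/N$. Separate the close pairs and run all stages $r\le R$.
4. During $[4R,7R]$, move at constant velocity to $i/N+c_0$, keeping the standard trigger.

### D. Convergence Analysis

**Lemma 4.** *For any dyadic $R\le1$, the separation and the stages $r\le R$ are certified and use $O(N+\mathcal E(R))$ exchanges.*

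*Proof.* We may bound the gaps as if every robot started at $\tilde\theta_i$. Indeed, a robot that is still separating lags toward its partner, which only enlarges its other gap.

Consider link $i$ during stage $r$.

*Case 1: $\tilde g_i>2r$.* The intervals of its two robots have a whole interval between them. The gap is at least $\max\{r,\tilde g_i-2r\}\ge\tilde g_i/3$. The stage contributes at most $6r/\tilde g_i$ to $\int dt/g_i(t)$, and all such stages together contribute at most $6$.

*Case 2: $\tilde g_i\le2r$.* Both robots were awake in stage $r/2$. Let $n_i$ be the number of robots in the stage-$r$ interval of robot $i$. At the start and at the end of stage $r$, the two robots are at the centers of disjoint cells, and the cell of robot $i$ has length at least $r/(2n_i)$. By linearity the gap is at least $r/(4n_i)$ throughout. The stage contributes at most $8n_i$.

Let $Q(r)$ count the pairs $(i,k)$ with $1\le i\le N$, $k\ge1$, and $\tilde\theta_{i+k}-\tilde\theta_i\le r$. At most $Q(2r)$ links fall in Case 2, and $\sum_{i=1}^N(n_i-1)\le2Q(r)$. Thus the $n_i$ in Case 2 sum to at most $3Q(2r)$. Counting ranks takes at most $2Q(r)$ exchanges. By Lemma 3, the total cost is $O(N+\sum_{r\le R}Q(2r))$, and
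$$(\log2)\sum_{r\le R}Q(2r)\le\int_0^{4R}\frac{Q(s)}s\,ds=\sum_{i=1}^N\sum_{k\ge1}\log_+\frac{4R}{\tilde\theta_{i+k}-\tilde\theta_i}.$$

By (2), the terms with $k\ge2$ sum to at most $\mathcal E(8R)$. Also by (2), $\min\{g_{i-1}+g_i,\ g_i+g_{i+1}\}\le10\tilde g_i$. Hence the terms with $k=1$ sum to at most $2\mathcal E(40R)$. Lemma 1 completes the proof. $\square$

**Theorem 2 (Sufficient Communication).** *Algorithm 1 is decentralized and certified. It reaches a uniform configuration by time $70D$ with $O(N+\mathcal E(D))$ exchanges.*

*Proof.* Step 1 costs $O(N)$. If $D\le1/(4N)$, all gaps in Step 2 are at least $1/(2N)$, and Lemma 3 gives a cost of $O(N)$.

Otherwise $R<10D$ and $R\le1$. Since $g_i\le1/N+2D\le2R$, we have $a_i\le R/2$ and $|\tilde\theta_i-i/N-c_0|\le3R/2$. It follows that $\tilde g_i\le4R$, so all robots are awake in stage $R$. It also follows that an interval of length $R$ is assigned at most $4RN+1\le5RN$ robots.

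After stage $R$, every gap is therefore at least $1/(5N)$, and every robot is within $3R$ of its goal. Step 4 respects the speed limit and preserves this bound on the gaps, so it costs $O(N+N^2R)$. Lemmas 1 and 4 give the result. $\square$

**Corollary 1.** *For every initial configuration, $M^*(\theta)=\Theta(N+\mathcal E(D))$.*

For example, a team leaving a depot, with $\theta_i=\delta i/N$ and $\delta\le1/10$, has $M^*=\Theta(N^2\log(1/\delta))$. Without condition (1), Step 1 followed by straight motion would cost only $O(N)$. The energy is thus the cost of certification.

## V. Random Initial Positions

In this section the bearings are independent and uniform, and $N\to\infty$. We use $O_P$ and $o_P$ for orders in probability.

Identify $y$ with the step function $s\mapsto y_{\lceil Ns\rceil}$ on $[0,1]$. By Donsker's theorem for the uniform quantile process [14], $\sqrt N\,y$ converges in distribution, in the supremum norm $\|\cdot\|$, to a standard Brownian bridge $B$. Hence both $\sqrt N D$ and its reciprocal are $O_P(1)$.

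Let $W(\ell)=\max_{|i-j|\le\ell}|y_i-y_j|$. Since $B$ is continuous and $B(0)=B(1)$, for each $\varepsilon>0$ there is $\beta>0$ such that
$$\Pr[W(\beta N)>\varepsilon D]\le\varepsilon\quad\text{for all large }N.\tag{3}$$
In particular, $W(\ell)=o_P(D)$ when $\ell=o(N)$, and $g_{\max}:=\max_i g_i\le1/N+W(1)=o_P(D)$.

For $0\le d\le T$, put $F(T,d)=(T+d)^2/(2T)$, with $F(0,0)=0$. On this domain $F$ is Lipschitz and nondecreasing in both arguments. Define
$$\Phi_c(f)=\int_0^1F\big(\|f-c\|,\ |f(s)-c|\big)\,ds,\qquad\Phi(f)=\min_c\Phi_c(f).$$
The minimum is attained in $[\inf f,\sup f]$. The functional $\Phi$ is Lipschitz and positively homogeneous, and $D/2\le\Phi(y)\le2D$.

### A. Zigzag Motion

The following motion shows that the constant in Lemma 2 is sharp at every average velocity.

**Lemma 5.** *Let $\gamma,\kappa>0$ and $|v|\le1$. There are 1-Lipschitz trajectories $x_j(t)$ on the line such that:*

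- *$x_j(t)$ is within $\gamma$ of $vt+j(\gamma+\kappa)$;*
- *every gap is at least $\kappa$;*
- *each link maintains (1) by exchanging with period $p=2\gamma/(1+|v|)^2$.*

*Proof.* By reflection, take $v\ge0$. Let $\alpha=\gamma/(1+v)$, so that $(1+v)p=2\alpha$ and $\alpha\le p$. Let $Z(0)=0$, and let $Z$ have slope $+1$ on $[0,\alpha]$ and $-1$ on $[\alpha,p]$, repeated with period $p$. Then $Z(t+p)=Z(t)+vp$ and $0\le Z(t)-vt\le\gamma$. Set
$$x_j(t)=Z(t+j\alpha)+j(\alpha+\kappa).$$
The first property follows from $(1+v)\alpha=\gamma$. The second holds because $Z$ is 1-Lipschitz.

Link $j$ exchanges when $t+j\alpha\in p\mathbb Z$. Its gap is then $2\alpha+\kappa$. During the next period, $t+x_j(t)$ increases by $(1+v)p=2\alpha$, and $t-x_{j+1}(t)$ increases by $(1-v)p\le2\alpha$. Both increments are smaller than the reported gap, which is condition (1). $\square$

### B. The Exact Leading Term

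**Theorem 3 (Random Start).** *For independent uniform bearings,*
$$M^*(\theta)=(1+o_P(1))\,N^2\Phi(y),\qquad\text{and hence}\qquad N^{-3/2}M^*(\theta)\xrightarrow{\ d\ }\Phi(B).$$
*A decentralized certified strategy attains the same leading term.*

*Proof. Lower bound.* Suppose that a certified execution ends at time $T$ with $x_i(T)=i/N+c$. Put $d_i=|y_i-c|$, so that $T\ge\|y-c\|\ge D$. On $[0,T]$, the quantity in Lemma 2 satisfies $L_i\ge T+d_i-g_{\max}$, because both the initial and the final gaps are at most $g_{\max}$. If link $i$ has $m_i$ exchanges, then for any set $I$ of links Cauchy–Schwarz gives
$$\sum_{i\in I}m_i\ge\frac{\big(\sum_{i\in I}(L_i)_+\big)^2}{2\int_0^T\sum_{i\in I}g_i(t)\,dt}.\tag{4}$$

If $T>N^{-1/3}$, take all links. This gives $(\frac12-o_P(1))N^{5/3}$ exchanges, which exceeds $N^2\Phi(y)$ with probability tending to one.

Otherwise, partition the links into runs $I$ of $n=\Theta(N^{3/4})$ consecutive links. At every time, the gaps of a run sum to at most $n/N+2D+2T=(1+o(1))n/N$. Within a run, $d_i$ varies by at most $W(n)=o_P(D)$. Thus (4) gives
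$$\sum_{i\in I}m_i\ge(1-o_P(1))\,N\sum_{i\in I}F(T,d_i),$$
with an error bound that depends on neither the run nor the execution. Summing over runs and using $T\ge\|y-c\|$ proves the lower bound.

*Upper bound.* Choose a dyadic $R\in[N^{-3/4},2N^{-3/4})$, and put
$$\eta=N^{-1/10},\qquad\kappa=\eta/N,\qquad\gamma=(1-2\eta)/N.$$

The robots first perform Step 1 of Algorithm 1. They evaluate $\Phi_c(y)$ at $\lceil N^{1/4}\rceil+1$ evenly spaced values of $c$ spanning the range of $y$, with one token lap per value, and circulate the best value. This costs $O(N^{5/4})$ and gives $\Phi_c(y)=(1+o(1))\Phi(y)$.

Let *block* $b$ consist of the robots with $\tilde\theta_i\in[bR,(b+1)R)$. Denote its size by $n_b$ and its first index by $i_b$. The size differs by at most $2$ from a binomial variable of mean $NR$. By Chernoff's inequality and a union bound, with probability tending to one,
$$|n_b-NR|\le\eta NR/2\quad\text{for all }b.\tag{5}$$
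The robots test (5) with two more laps. If it fails, or if $N$ is below a sufficiently large constant, they use Algorithm 1.

Otherwise, they separate close pairs and run the stages up to $R$. Since $\mathbb E P(r)\le N^2r$ for $r<1$, we have $\mathbb E\,\mathcal E(R)\le N^2R$. By Lemma 4, these stages cost $O_P(N^{5/4})$. Afterward every gap is at least $1/(2N)\ge\kappa$.

Each block now travels as a unit. Put
$$e_b=i_b/N+c-bR,\qquad T=\|y-c\|+3R,\qquad v_b=e_b/T.$$
No block is empty, so each robot $i$ of block $b$ has $\theta_i\in((b-1)R,(b+2)R)$. Also $0\le(i-i_b)/N\le2R$. Therefore
$$|e_b-(c-y_i)|\le3R,\tag{6}$$
and $|v_b|\le1$. For a duration $T$, block $b$ performs the zigzag of Lemma 5 about the reference motion
$$\bar x_i(t)=bR+(i-i_b)(1-\eta)/N+v_bt.$$

The reference gap after block $b$ is affine in $t$. It equals $R-(n_b-1)(1-\eta)/N$ at $t=0$ and $n_b/N-(n_b-1)(1-\eta)/N$ at $t=T$. By (5), both values are at least $\eta R/2$. The true gaps between blocks are thus at least $\eta R/2-2/N\ge\kappa$.

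The zigzag begins within $2R$ of the positions after stage $R$, and ends within $2R$ of the goals $i/N+c$. The robots enter and leave it by constant-velocity moves of duration $2R$, during which all gaps are at least $\kappa$. They use the standard trigger in three places, with costs given by Lemma 3:

- on all links during these two moves, at cost $O(N^2R/\eta)$;
- on the $1/R$ links between blocks, at cost $O(R^{-1}(1+T/\kappa))$;
- on each link inside a block until its first periodic exchange, at total cost $O(N/\eta)$.

Each of these costs is $o_P(N^{3/2})$. A link inside block $b$ makes at most $1+F(T,|e_b|)/\gamma$ periodic exchanges. By (6) and the Lipschitz property of $F$, these total at most
$$N+\frac{N^2}{1-2\eta}\big(\Phi_c(y)+O(R)\big)=(1+o_P(1))N^2\Phi(y).$$

The limit law follows because $\sqrt N\,\Phi(y)=\Phi(\sqrt N\,y)$ and $\Phi$ is continuous. $\square$

### C. Comparison with Midpoint Strategies

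In a *midpoint strategy*, every robot triggers at time $0$. After a trigger at time $s$, and until its next trigger, robot $i$ stays on the segment from $x_i(s)$ to $(x_{i-1}(s)+x_{i+1}(s))/2$. The trigger times are arbitrary, and (1) is not required. The self-triggered algorithm of [1] has this form for every tolerance and time step, since it moves toward the last reported midpoint and never passes it.

**Theorem 4 (Midpoint Strategies).** *Suppose that $D>0$ and that $W(\ell)\le D/4$ for an integer $1\le\ell\le N/2$. Every midpoint strategy needs at least $\ell^3/64$ triggers to halve the distance to the uniform configurations. Consequently, for each $\varepsilon>0$ there is $c_\varepsilon>0$ such that, from a random start and for large $N$, at least $c_\varepsilon N^3$ triggers are needed with probability at least $1-\varepsilon$.*

*Proof.* Let $Y_i(t)=x_i(t)-i/N$. If $s$ is the last trigger of robot $i$ strictly before $t$, then for some $\lambda\in[0,1]$,
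$$Y_i(t)=(1-\lambda)Y_i(s)+\tfrac\lambda2\big(Y_{i-1}(s)+Y_{i+1}(s)\big).\tag{7}$$
By induction, all $Y_i(t)$ lie in $[\min y,\max y]$.

Suppose that there are $K<\ell^3/64$ triggers before time $T$. Fix $j$, and expand $Y_j(T)$ as a convex combination by visiting the triggers in reverse chronological order. At a trigger of robot $i$ at time $s$, apply (7) to every term $Y_i(t)$ with $t>s$. Never expand terms with index $j\pm\ell$. The indices strictly between these are distinct modulo $N$, so each trigger acts at no more than one index.

The weights define a probability distribution $\mu$ on $\{j-\ell,\dots,j+\ell\}$. A trigger moves some mass $q\le\mu_i$ from $i$ equally to $i-1$ and $i+1$. This increases the second moment about $j$ by $q$. Following [9], consider the spread $S=2\sum_kH_k(1-H_k)$, where $H_k=\sum_{i\le k}\mu_i$. The same move increases $S$ by $2q\mu_i-q^2\ge q^2$.

Since $S\le\ell$, the final second moment is $\sum q\le\sqrt{K\ell}$. The mass at $j\pm\ell$ is therefore at most $\sqrt{K/\ell^3}<1/8$. Every other term is now an initial value $y_i$ with $|i-j|<\ell$. Hence
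$$|Y_j(T)-y_j|<W(\ell)+2D/8\le D/2.$$
This holds for every $j$, so the distance has not been halved. The last claim follows from (3). $\square$

## VI. Practical Extensions

### A. Sampled Checking

The implementation in [1] checks the order once per time step $\Delta t$. Suppose that exchanges occur only at these times, and that (1) is required only just after each check. Between checks, (1) can fail by less than $2\Delta t$. The trajectories $x_i(t)+2i\Delta t$ are therefore certified on a circle of length $\Lambda=1+2N\Delta t$.

Neither Lemma 2 nor the first claim of Theorem 1 uses the length of the circle. Thus an execution of duration $T$ needs at least
$$N+\frac1{200}\sum_{i=1}^N\sum_{k\ge2}\log_+\frac{T/8}{\theta_{i+k}-\theta_i+2k\Delta t}$$
exchanges.

Averaging the two terms that define $L_i$ also gives $\sum_iL_i\ge NT-\Lambda$. By (4), the long-run rate is at least $N^2/(2\Lambda)$ exchanges per unit time. This is a fraction $N\Delta t/(2+4N\Delta t)$ of constant communication. In physical units, $\Delta t$ should be replaced by $\omega_{\max}\Delta t/(2\pi)$, where $\omega_{\max}$ is the maximum angular speed.

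### B. Forwarding Delay

Theorem 3 does not require instantaneous relaying. Suppose that reported positions are current, but other data advance only one hop in a known time $h\le g_{\min}/4$, where $g_{\min}=\min_i g_i$.

The robots stand still during the set-up, using the standard trigger, and then restart the clock. The set-up lasts $O(N^{5/4}h)$, so the wait costs $O(N+N^{5/4}h\sum_i1/g_i)$. By (2), an interval with $n$ robots in stage $r$ has $n-1\le2r/g_{\min}$. Its two counts therefore fit into $[2r,3r]$.

For random bearings, $\Pr[g_{\min}>x]=(1-Nx)_+^{N-1}$. Hence $g_{\min}=O_P(N^{-2})$, and $g_{\min}\ge N^{-3}$ with probability tending to one. The gap following any given robot, before sorting, has density at most $N$. Truncating at $N^{-3}$ then gives $\sum_i1/g_i=O_P(N^2\log N)$. The added cost is $O_P(N^{5/4}\log N)$, which leaves the leading term unchanged.

## VII. Discussion and Conclusion

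Under the order condition of [1], reaching a uniform formation around a known, stationary target takes $\Theta(N+\mathcal E(D))$ exchanges. From random bearings, the optimum is asymptotic to $N^2\Phi(y)$ and has order $N^{3/2}$. No triggering policy brings a midpoint strategy below order $N^3$ from such a start, so the motion itself must change.

The constants in Theorems 1 and 2 are far apart, and the error terms in Theorem 3 decay slowly. Our strategies also use memory and a shared clock, and they assume exact positions. Sharp constants for arbitrary starts, and matching bounds with noisy target estimates, remain open.

## Appendix: Proof of Lemma 1

Let $E_k(R)=\sum_{i=1}^N\log_+\big(R/(\theta_{i+k}-\theta_i)\big)$. The function $s\mapsto\log_+(R/s)$ is convex. Splitting $2k$ consecutive gaps into two groups of $k$ therefore gives
$$E_{2k+1}(2R)\le E_{2k}(2R)\le E_k(R).$$
Hence $\sum_{k\ge4}E_k(2R)\le2\mathcal E(R)$. Also $E_2(2R)+E_3(2R)\le\mathcal E(R)+2N\log2$. Adding these proves the first inequality.

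The mean of $\theta_{i+k}-\theta_i$ over $i$ is $k/N$. Jensen's inequality gives $E_k(R)\ge N\log2\ge N/2$ for $2\le k\le RN/2$. There are at least $RN/2-2$ such $k$, so $\mathcal E(R)\ge N^2R/4-N$. $\square$
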